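# Classifying the Items of an Immune-Defectives Graph: The Tradeoff between Stages and Group Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Immune-Defectives Graph (IDG) model of Ganesan, Jaggi and Saligrama, $n$ items include $d$ defectives and $r$ inhibitors, and a test is positive iff it contains a defective together with none of that defective's inhibitors. Learning the whole graph takes $\Omega(rd)$ tests, and two stages of testing come within a logarithmic factor of this. We ask how many tests are needed in $t$ stages if only the defectives and the inhibitors are wanted, without their associations. We answer this for every $t\ge2$ and all $r,d=o(n)$, up to polylogarithmic factors in $n$. For $d\le r$ the answer is $r\min\{r^{1/t},d^{1/(t-1)}\}$. For $r\le d$ it is $\min\{rd,d^{3/2}\}$ when $t=2$, and
$$d+d^{2/t}r^{1-1/t}+d^{\frac{t+1}{2t-2}}r^{\frac{t-2}{2t-2}}$$
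when $t\ge3$. Thus, for $r=d$, each additional stage lowers the exponent. The lower bounds hold for randomized designs with error probability $1/2$. We also determine the tradeoff when the number of inhibitors per defective is bounded.

## I. Introduction

A drug screen looks for a few compounds that block a few pathogenic proteins. Ganesan, Jaggi and Saligrama [1] modelled this by group tests on defectives (the proteins), inhibitors (the compounds) and normal items. An unknown bipartite graph records which inhibitor blocks which defective. They showed that two stages and $O(rd\log n)$ tests suffice to learn this graph, and that $\Omega((r+d)\log n+rd)$ tests are necessary with any number of stages.

The term $rd$ is the cost of describing the edges. A screen whose purpose is to produce the list of useful compounds does not need the edges, and can avoid this cost as follows. First find the defectives with $O((r+d)\log n)$ tests [1]. Then take the defectives in turn, and test each with all the items that are still unclassified. As long as the outcome is negative, find a new inhibitor by bisection and repeat. This uses $O((r+d)\log n)$ tests in total, but about $r\log n+d$ stages. Each stage is a separate laboratory run, which leads to our question.

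*How many tests are needed to classify the items in $t$ stages?*

The difficulty is that inhibitors hide one another, as the following informal example shows.

**Example 1.** Let $r$ and $d$ be comparable. Half of the defectives have no inhibitor. The others form groups of size $\sqrt d$, and each group has about $\sqrt d$ inhibitors of its own. One further inhibitor $s$ blocks a single defective.

While the defectives are unknown, an informative pool can contain only about a $1/d$ fraction of the items. Far fewer than $d^{3/2}$ such pools will miss most of the group inhibitors. While the group inhibitors are unknown, a grouped defective can be usefully tested with only about a $1/\sqrt d$ fraction of the items at a time. The search for $s$ in a second stage then takes about $d^{3/2}$ tests. Subdividing the groups produces the same obstacle for more stages.

We prove that nested groups of this kind, together with a second obstacle that matters when $r<d$, determine the optimal number of tests.

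*Notations:* Logarithms have base two. For $x\ge1$, an *$x$-sample* of a set contains each of its elements independently with probability $1/x$. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

## II. The Classification Problem in the IDG Model

A set $\mathcal W$ of $n$ items contains disjoint sets $\mathcal D$ of defectives and $\mathcal I$ of inhibitors, of known sizes $d,r\ge1$. Each $u\in\mathcal D$ has a set $\mathcal I(u)\subseteq\mathcal I$ of associated inhibitors, and $\bigcup_u\mathcal I(u)=\mathcal I$. For $Z\subseteq\mathcal W$ we put $\mathcal I(Z)=\bigcup_{u\in\mathcal D\cap Z}\mathcal I(u)$.

**Definition 1.** A defective $u$ is *active* in a pool $Q\subseteq \mathcal W$ if $u\in Q$ and $Q\cap\mathcal I(u)=\emptyset$. The test of $Q$ is positive iff some defective is active in $Q$.

**Definition 2.** A *$t$-stage design with $T$ tests* chooses the pools of each stage from its random bits and the outcomes of earlier stages. It never uses more than $T$ tests in total. It outputs $(\hat{\mathcal I},\hat{\mathcal D})$, and its *error probability* is the maximum of $\Pr\{(\hat{\mathcal I},\hat{\mathcal D})\ne(\mathcal I,\mathcal D)\}$ over all association graphs.

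Following [1], we treat two variants. In the model with side information (IDG-WSI), it is known that $|\mathcal I(u)|\le\Delta$ for all $u$, where $\Delta\le r\le\Delta d$. This parameter is called $I_{max}$ in [1]. The model with no side information (IDG-NSI) is the case $\Delta=r$.

Put $k=r+d$ and $h=\Delta+d$. For $t\ge2$ define
$$\Phi_t=k+A_t+B_t,$$
where
$$A_t=\min\left\{(h^2r^{t-1})^{\frac1t},\ (\Delta d\,r^{t-2})^{\frac1{t-1}}\right\},\qquad B_2=\min\{d^{3/2},\Delta d\},$$
$$B_t=\min\left\{(d^{t+1}r^{t-2})^{\frac1{2t-2}},\ (\Delta d^{t-1}r^{t-3})^{\frac1{2t-4}}\right\}\quad(t\ge3).$$

Our results are as follows.

- A $t$-stage design with $O(t\,\Phi_t\log^3n)$ tests has error probability $O(n^{-\delta})$, for any fixed $\delta>0$ (Theorem 1, Section III).
- If $n\ge4k$, every $t$-stage design with error probability at most $1/2$ needs $\Omega(\Phi_t/(t^2\log k))$ tests (Theorem 2, Section IV).
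- When $r$ and $d$ are powers of $n$, these bounds determine how many stages are needed for a nearly linear number of tests (Corollary 1, Section IV).

Table I lists the first cases. The two bounds differ by polylogarithmic factors, so they are informative when $r$ and $d$ exceed a suitable power of $\log n$.

**Table I.** Optimal number of tests for classification in the IDG-NSI model, up to polylogarithmic factors. The first row assumes $d\ge 8$, and its upper bound is from [1].

| Stages | $r\le d$ | $d\le r$ |
|---|---|---|
| 1 | $d^2$ | $r^2$ |
| 2 | $\min\{rd,\ d^{3/2}\}$ | $\min\{rd,\ r^{3/2}\}$ |
| 3 | $d\,r^{1/4}+(rd)^{2/3}$ | $\min\{r d^{1/2},\ r^{4/3}\}$ |
| 4 | $d+d^{5/6}r^{1/3}+d^{1/2}r^{3/4}$ | $\min\{rd^{1/3},\ r^{5/4}\}$ |

### A. Prior Works

The closest work is [1]. Its designs classify the items by learning the graph, with $O(h^2\log n)$ tests in one stage and $O(\Delta d\log n)$ tests in two. Its non-adaptive lower bound $\Omega(\frac{r^2}{\log r}\log n)$ applies to classification too. Its bounds $\Omega(rd)$ and $\Omega(d^2)$ concern the associations and do not. For classification in two or more stages, we know of no earlier lower bound beyond counting.

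Classification has been studied in the 1-inhibitor model, where every inhibitor blocks every defective. Farach et al. [2] gave an adaptive randomized procedure with $O(k\log n)$ expected tests. Non-adaptive randomized designs appear in [3], and zero-error designs and bounds in [4]–[6]. In that model two randomized stages already achieve $O(k\log n)$, since a single known defective detects all the inhibitors. Designs for the general inhibitor model [7] allow unknown associations, but identify only the defectives.

Stages have also been studied for hidden graphs. With edge-detecting queries, three randomized rounds attain the counting bound [8]. For finding a spanning forest with OR queries, Assadi, Chakrabarty and Khanna [9] prove a $t$-round lower bound with exponent $1+1/t$. That bound is for deterministic algorithms, and they show that two randomized rounds need only a nearly linear number of queries.

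We borrow several ideas. The identification of the defectives comes from [1], and the elimination decoders from [1], [10]. Solving a random subproblem in order to thin out the rest is the method of Clarkson [11] and of filtering [12]. Sampling at geometrically decreasing rates is standard in streaming [13]. Instances that lose one layer per round appear in [14], [15]. The new parts are the use of a second thinning process on a sample of the items (Steps 2 and 3 below), and the hard distribution of Section IV with its analysis.

## III. Pooling Designs and Decoding Algorithm

Fix $\delta>0$ and let $\ell=\lceil(\delta+3)\log n\rceil$. All samples are drawn with fresh randomness. The design is built from three non-adaptive blocks.

*Finding the defectives:* In stage 1, test $68h\ell$ pools, each a $4h$-sample of $\mathcal W$. Declare an item defective if most pools containing it are positive. Thus $\mathcal D$ is available for decoding stage 1 and for designing later stages.

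*$\mathrm{List}(u,X,q)$:* Here $u$ is a known defective, $X\subseteq\mathcal W\setminus\mathcal D$ and $q\ge1$. Test $\lceil4q\ell\rceil$ pools, each consisting of $u$ and a $2q$-sample of $X$. Output the items of $X$ that lie in no positive pool.

*$\mathrm{Blind}(Z,Y,z,y)$:* Here $Z,Y\subseteq\mathcal W$ and $z,y\ge1$. Test $\lceil32zy\ell\rceil$ pools, each the union of a $4z$-sample of $Z$ and a $4y$-sample of $Y$. For each $u\in\mathcal D\cap Z$, output the items of $Y\setminus\mathcal D$ that lie in no positive pool whose only defective is $u$. These pools can be formed before $\mathcal D$ is known.

*The ladder:* The procedure $\mathrm{Ladder}(Z,Y,\rho,\beta,\tau)$, with $\rho,\beta\ge1$, uses stages $1,\dots,\tau$ to find $\mathcal I(Z)\cap Y$. Let $F_j$ be the set of inhibitors found by the end of stage $j$, with $F_0=\emptyset$. Put
$$R_j(u)=(\mathcal I(u)\cap Y)\setminus F_j,\qquad x_j=\beta^{\tau-j}.$$
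In stage $j$, draw $x_j$-samples $Z_j$ of $Z$ and $Y_j$ of $Y$, and learn

(i) $R_{j-1}(u)$ for every $u\in\mathcal D\cap Z_j$;

(ii) $R_{j-1}(u)\cap Y_j$ for every $u\in\mathcal D\cap Z$.

Add the sets in (i) to $F_{j-1}$ to form $F_j$. Then use (ii) to compute
$$q_j(u)=\min\{\rho,\ x_j(2|R_j(u)\cap Y_j|+\ell)\}.$$
For $j\ge2$, tasks (i) and (ii) are carried out by
$$\mathrm{List}\big(u,\,Y\setminus(\mathcal D\cup F_{j-1}),\,q_{j-1}(u)\big),\qquad \mathrm{List}\big(u,\,Y_j\setminus(\mathcal D\cup F_{j-1}),\,2q_{j-1}(u)/x_j+\ell\big).$$
For $j=1$ there are two options.

- A *blind start* with parameters $(z,y)$ carries out the tasks by $\mathrm{Blind}(Z_1,Y,2z/x_1+\ell,y)$ and $\mathrm{Blind}(Z,Y_1,z,2y/x_1+\ell)$.
- An *idle start* with parameter $q\ge 1$ skips the tasks, and sets $F_1=\emptyset$ and $q_1(u)=\min\{\rho,q\}$.

*The complete design:* Write $\Phi=\Phi_t$, $b=\Phi/r$ and $g=\Phi/d$, so that $b,g\ge1$. If $\Phi\ge\Delta d$, run $\mathrm{List}(u,\mathcal W\setminus\mathcal D,\Delta)$ for every defective in stage 2, as in [1]. From now on let $\Phi<\Delta d$. Then $bg=\Phi^2/(rd)\le\Phi$.

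Since $\Phi\ge A_t$, at least one of the following holds:
$$\text{(A1)}\ \ h^2\le\Phi\, b^{t-1},\qquad\qquad\text{(A2)}\ \ \Delta d\le r\,b^{t-1}.$$
For $t\ge3$, since $\Phi\ge B_t$, at least one of the following holds:
$$\text{(B1)}\ \ d^2\le\Phi\, g\,(bg)^{t-2},\qquad\text{(B2)}\ \ \Delta d\le\Phi\, g\,(bg)^{t-3}.$$

*Case 1: $d\le r$.* Run $\mathrm{Ladder}(\mathcal W,\mathcal W,r,b,t)$. Use a blind start with $(h,h)$ if (A1) holds, and an idle start with $q=\Delta$ otherwise.

*Case 2: $r<d$ and $t=2$.* Run $\mathrm{Ladder}(\mathcal W,\mathcal W,d,\sqrt d,2)$, using a blind start with $(h,h)$.

*Case 3: $r<d$ and $t\ge3$.* Draw a $b$-sample $Z$ of $\mathcal W$, a $g$-sample $Z'$ of $Z$, and a $g$-sample $Y$ of $\mathcal W$. Step 1 runs in parallel with Steps 2 and 3.

1. *Step 1 (stages $1,\dots,t-1$).* Find $F=\mathcal I(Z)$ by $\mathrm{Ladder}(Z,\mathcal W,2r+\ell,b,t-1)$. Use a blind start with $(2h/b+\ell,\,h)$ if (A1) holds, and an idle start with $q=\Delta$ otherwise.

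2. *Step 2 (stages $1,\dots,t-2$).* Find $F'=\mathcal I(Z')\cap Y$ by $\mathrm{Ladder}(Z',Y,2r/g+\ell,bg,t-2)$. Use a blind start with $(2h/(bg)+\ell,\,2h/g+\ell)$ if (B1) holds, and an idle start with $q=2\Delta/g+\ell$ otherwise. If $t=3$ and (B1) fails, skip this step and set $F'=\emptyset$.

3. *Step 3 (stage $t-1$).* For $0\le i\le\lceil\log n\rceil$, draw a $2^i$-sample $Y^{(i)}$ of $Y$. For every defective $u$ and every $i$, run $\mathrm{List}(u,Y^{(i)}\setminus(\mathcal D\cup F'),2g\ell)$. Let $i(u)$ be the least $i$ whose output has at most $2g\ell$ items, and let $c(u)$ be the number of items of that output outside $F$. Put
$$q(u)=g\,2^{i(u)}(2c(u)+\ell).$$

4. *Step 4 (stage $t$).* Run $\mathrm{List}(u,\mathcal W\setminus(\mathcal D\cup F),q(u))$ for every defective $u$. Declare the inhibitors to be $F$ together with these outputs.

The design stops with an error if a required quantity is undefined, or if it is about to exceed the number of tests in Theorem 1.

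**Remark 1.** After Step 1, only about $\Phi$ associations involve undiscovered inhibitors. To divide the last stage's tests among the defectives, we must know each defective's share to within about $g$ on average. A $g$-sample of the items suffices for this. Such a sample contains fewer inhibitors, so its ladder advances faster and finishes one stage earlier. The stage saved is used for Step 3.

**Theorem 1.** For every $t\ge2$ there is a $t$-stage design for the IDG-WSI model with $O(t\,\Phi_t\log^3n)$ tests and error probability $O(n^{-\delta})$. If $d\le r$ or $t=2$, then $O(t\,\Phi_t\log^2n)$ tests suffice. The constants depend only on $\delta$.

### A. Error Analysis of the Proposed Algorithm

Since $k\le\Phi_t\le3k^{1+1/t}$, we may assume $t\le\lceil\log n\rceil+2$. Call an event *negligible* if its probability is $O(n2^{-\ell})$. We argue under the assumption that none of the negligible events below occurs, and add up their probabilities at the end.

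#### 1) Sampling and the three blocks

**Lemma 1.** For any $\ell>0$, each of the following fails with probability at most $2^{1-\ell}$.

(a) A sum $X$ of independent variables in $[0,\rho]$ with $\mathbb EX=\mu$ satisfies $X\le2\mu+\rho\ell$ and $\mu\le2X+\rho\ell$.

(b) The size $c$ of an $x$-sample of a set of size $a$ satisfies $a\le x(2c+\ell)\le4a+3x\ell$.

(c) An $x$-sample of a set of size at least $x\ell$ is non-empty.

*Proof.* For (a), scale to $\rho=1$. Convexity gives $\mathbb E\,2^X\le e^\mu\le4^\mu$ and $\mathbb E\,4^{-X}\le e^{-3\mu/4}\le2^{-\mu}$. Now apply Markov's inequality twice. Part (b) is (a) with $\mu=a/x$. Part (c) follows from $(1-1/x)^{x\ell}\le e^{-\ell}$. ∎

In the first block, each item lies in at least $8\ell$ pools by Lemma 1(a). A pool containing a given defective is positive with probability at least $1-\Delta/(4h)\ge3/4$. A pool containing a given non-defective is positive with probability at most $d/(4h)\le1/4$. By Hoeffding's inequality, failure to find $\mathcal D$ is negligible.

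The output of List always contains $\mathcal I(u)\cap X$. Suppose $|\mathcal I(u)\cap X|\le q$. Then each pool eliminates any other given item of $X$ with probability at least $\frac1{2q}\cdot\frac12$. So the output equals $\mathcal I(u)\cap X$ outside a negligible event.

Define the *load* of a set $X$ as $\max_{u\in\mathcal D}|X\cap(\mathcal D\cup\mathcal I(u))|$. It is at most $h$. Suppose the loads of $Z$ and $Y$ are at most $z$ and $y$, and fix $u\in\mathcal D\cap Z$ and $w\in Y\setminus(\mathcal D\cup\mathcal I(u))$. A pool of Blind contains $u$, $w$ and no other member of $\mathcal D\cup\mathcal I(u)$ with probability at least
$$\frac1{4z}\cdot\frac34\cdot\frac1{4y}\cdot\frac34\ge\frac1{32zy}.$$
So the output for $u$ equals $\mathcal I(u)\cap Y$ outside a negligible event.

We may therefore analyse the process in which every block whose size or load condition is met answers correctly. The actual process agrees with it up to the first negligible event.

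#### 2) The ladder

**Lemma 2.** Let $|\mathcal D\cap Z|\le\rho$ and $|\mathcal I\cap Y|\le\rho$. The ladder finds $\mathcal I(Z)\cap Y$ in each of the following situations.

(a) The start is blind, and $z,y$ bound the loads of $Z,Y$. The number of tests is
$$O\big(\tau\rho\beta\ell^2+(z+y)\ell^2+zy\ell/\beta^{\tau-1}\big).$$

(b) The start is idle, $\tau\ge2$, $|\mathcal I(u)\cap Y|\le q$ for all $u$, and $q\,|\mathcal D\cap Z|\le7\rho\ell\beta^{\tau-1}$. The number of tests is $O(\tau\rho\beta\ell^2)$.

*Proof.* We show by induction that after stage $j$,
$$|R_j(u)|\le q_j(u)\ \text{ for all }u\in\mathcal D\cap Z,\qquad\sum_{u\in\mathcal D\cap Z}q_j(u)\le7\rho\ell x_j.\tag{1}$$
For an idle start, this holds at $j=1$ by hypothesis.

In every other stage, tasks (i) and (ii) are performed correctly. For a blind start, Lemma 1(a) gives the required loads of $Z_1$ and $Y_1$. For $j\ge2$, the required size bounds follow from (1) at $j-1$ and Lemma 1(a).

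By Lemma 1(c), an inhibitor in $Y$ with at least $x_j\ell$ associated defectives in $Z$ has one in $Z_j$, and so belongs to $F_j$. Hence
$$\sum_{u\in\mathcal D\cap Z}|R_j(u)|\le\rho x_j\ell.$$
The sets $R_j(u)$ are determined by $Z_j$ and the earlier stages, so they are independent of $Y_j$. Lemma 1(b) gives $|R_j(u)|\le q_j(u)\le4|R_j(u)|+3x_j\ell$. Summing over at most $\rho$ defectives proves (1). Since $Z_\tau=Z$, we have $F_\tau=\mathcal I(Z)\cap Y$.

It remains to count tests. In stage $j\ge2$, the third arguments of the List calls for each task sum to at most $14\rho\ell\beta+\rho\ell$. For (ii) this is immediate from (1). For (i) it follows from (1) and Lemma 1(a), because $q_{j-1}(u)\le\rho$. So the stage uses $O(\rho\beta\ell^2)$ tests. A blind start uses $O(zy\ell/x_1+(z+y)\ell^2)$ tests. ∎

#### 3) The complete design and the total error probability

Finding $\mathcal D$ costs $O(\Phi\ell)$ tests, as does the design for $\Phi\ge\Delta d$.

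In Case 1 we have $\rho\beta=\Phi$. Lemma 2(a) under (A1), or Lemma 2(b) under (A2), gives $O(t\Phi\ell^2)$ tests.

In Case 2, the inequalities $B_2\le\Phi<\Delta d$ force $\Phi\ge d^{3/2}$. Also $h\le2d$. Lemma 2(a) gives $O(\Phi\ell^2)$ tests.

In Case 3, we again have $h\le2d$, and also $d/b=r/g$. All bounds below on the sizes and loads of samples come from Lemma 1(a).

*Step 1.* Here $\rho=2r+\ell$, so $|\mathcal D\cap Z|\le2d/b+\ell\le\rho$ and $\rho b\le3\Phi\ell$. Under (A1), $zy/b^{t-2}\le2\Phi+h\ell$. Under (A2),
$$\Delta|\mathcal D\cap Z|\le2rb^{t-2}+r\ell\le7\rho\ell b^{t-2}.$$
In either case, Lemma 2 finds $F$ with $O(t\Phi\ell^3)$ tests.

Put $R(u)=\mathcal I(u)\setminus F$. By Lemma 1(c), an inhibitor outside $F$ has fewer than $b\ell$ associated defectives. Therefore
$$\sum_{u\in\mathcal D}|R(u)|\le rb\ell=\Phi\ell.\tag{2}$$

*Step 2.* Here $\rho=2r/g+\ell$ and $\beta=bg$, so $\rho\beta\le3\Phi\ell$. Both $|\mathcal I\cap Y|$ and $|\mathcal D\cap Z'|\le 2d/(bg)+\ell$ are at most $\rho$. Under (B1),
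$$\frac{zy}{\beta^{t-3}}\le\frac{4h^2}{g\beta^{t-2}}+4h\ell+\ell^2=O(\Phi\ell^2).$$
Under (B2), we have $|\mathcal I(u)\cap Y|\le q\le\rho$ and
$$q\,|\mathcal D\cap Z'|\le\frac{4\Delta d}{bg^2}+2\rho\ell\le\frac{4r}{g}\beta^{t-3}+2\rho\ell\le7\rho\ell\beta^{t-3}.$$
So, when the step is run, Lemma 2 finds $F'$ with $O(t\Phi\ell^3)$ tests.

Put $R'(u)=(\mathcal I(u)\cap Y)\setminus F'$. We claim that
$$F'\subseteq F,\qquad\sum_{u\in\mathcal D}|R'(u)|\le3\Phi\ell^2.\tag{3}$$
The inclusion holds because $Z'\subseteq Z$. The set $Z'$ is a $\beta$-sample of $\mathcal W$, so Lemma 1(c) bounds the sum by $\rho\beta\ell$. If the step was skipped, (B2) with $t=3$ bounds the sum by $d(2\Delta/g+\ell)\le2\Phi+\Phi\ell$.

*Step 3.* This step uses $O(d\cdot\log n\cdot g\ell^2)=O(\Phi\ell^3)$ tests. The output at index $i(u)$ contains $R'(u)\cap Y^{(i(u))}$. Hence that call meets its size condition, and its output is exactly this set.

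If $2^i\ge2|R'(u)|/(g\ell)$, then $|R'(u)\cap Y^{(i)}|\le2g\ell$, so the output at index $i$ is exact and has at most $2g\ell$ items. Therefore $i(u)$ exists, and
$$2^{i(u)}\le1+\frac{4|R'(u)|}{g\ell}.\tag{4}$$

Since $F'\subseteq F$, we have $c(u)=|R(u)\cap Y^{(i(u))}|$. The set $R(u)$ depends only on $Z$, and each $Y^{(i)}$ is a $g2^i$-sample of $\mathcal W$ independent of $Z$. We apply Lemma 1(b) to every pair $(u,i)$, which covers the random index $i(u)$. Together with (4), it gives
$$|R(u)|\le q(u)\le4|R(u)|+3g\ell+12|R'(u)|.\tag{5}$$

*Step 4.* By (5), every call returns $R(u)$, so the declared set is $\mathcal I$. By (2), (3) and (5), $\sum_uq(u)=O(\Phi\ell^2)$. The step uses $O(\Phi\ell^3)$ tests.

We have excluded $O(n\log n)$ negligible events. Their total probability is $O(n^2\log n\cdot2^{-\ell})=O(n^{-\delta})$. This proves Theorem 1. ∎

### B. Adaptation for the IDG-NSI Model

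Set $\Delta=r$. The design is unchanged, and $\Phi_t$ simplifies.

If $d\le r$, then $B_t\le rd^{1/(2t-2)}\le A_t$, and so
$$\Phi_t\asymp r\min\{r^{1/t},d^{1/(t-1)}\}.\tag{6}$$

If $r\le d$, then $\Phi_2\asymp\min\{rd,d^{3/2}\}$. For $t\ge3$, the first entry of each minimum defining $A_t$ and $B_t$ is, within a factor of two, a weighted geometric mean of $d$ and the second entry. The second entries can therefore be dropped, and
$$\Phi_t\asymp d+d^{2/t}r^{1-1/t}+d^{\frac{t+1}{2t-2}}r^{\frac{t-2}{2t-2}}.\tag{7}$$

## IV. Lower Bounds for Multi-Stage Pooling Designs

Both non-trivial terms of $\Phi_t$ come from one distribution, which nests the groups of Example 1. We show that a design can examine only a small fraction of the item–defective pairs in such a graph. We then attach extra inhibitors to one random defective.

For $A_t$, a single extra inhibitor goes unnoticed in all $t$ stages. For $B_t$, about $T/d$ extra inhibitors go unnoticed in the first $t-1$ stages. The last stage then devotes too few tests to their defective to identify them.

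**Theorem 2.** Let $n\ge4k$. Suppose a $t$-stage design with $T$ tests for the IDG-WSI model has error probability at most $1/2$. If $t\ge2$, then
$$T=\Omega\left(\frac{\Phi_t}{t^2\log k}\right).$$
If $t=1$ and $8r\le\Delta d$, then $T=\Omega(h^2)$. The constants are absolute.

*Proof.* There are at least $\binom nk\ge4^k$ possible pairs $(\mathcal I,\mathcal D)$. For fixed random bits, the design has at most $2^T$ outputs. Hence $2^T\ge4^k/2$, and $T\ge k$.

Let $L=\lceil7\log k\rceil$. Since $r\le\Delta d$, we have $A_t,B_t\le\Delta d$, so $\Phi_t\le k+2\Delta d\le k^2$. If $k$ is bounded or $T>k^2$, there is nothing more to prove. If $t\ge2$ and either $8r>\Delta d$ or $\Delta<8L$, then $\Phi_t=O(kL)$, and $T\ge k$ suffices. We may therefore assume that $k$ is large and
$$k\le T\le k^2,\qquad8r\le\Delta d,\qquad\Delta\ge8L\ \text{ if }t\ge2.$$
In particular, $d\ge8$.

*The base graph.* Call integers $1\le\tau\le t$, $\beta\ge2L+1$ and $m\ge1$ *admissible* if
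$$m\le\lceil\Delta/2\rceil,\qquad\beta^{\tau-1}\le\frac{\Delta d}{8r}.\tag{8}$$
Fix admissible parameters and put $a_j=\beta^{\tau-j}$. Since $a_1\le d/8$, we can choose a multiple $d_1$ of $a_1$ in $[d/8,d/4]$. Fix a set $V$ of $3k$ items. Assign the following roles to distinct items of $V$, uniformly at random.

- There are $d_1$ defectives called *leaves*. They carry nested partitions at levels $1,\dots,\tau$, with classes of size $a_j$ at level $j$. The classes at level $\tau$ are singletons.
- There are $d-d_1-\lfloor d/4\rfloor\ge d/2$ *immune* defectives, which have no inhibitors.
- There are $\lfloor\Delta/4\rfloor$ *universal* inhibitors, each associated with all the leaves.

Immune defectives and universal inhibitors are called *blockers*. There are at least $h/4$ blockers. Let $V'$ be the set of items of $V$ without a role.

For each $w\in V'$, each level $j<\tau$ and each class $C$ at that level, draw an independent bit $\xi(w,C)$ with
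$$\Pr\{\xi(w,C)=1\}=p_j=\frac{r\,a_j}{60\,\tau kd}.$$
If $\xi(w,C)=1$, then $w$ inhibits every leaf in $C$. An item of $V'$ with a non-zero bit is a *class inhibitor*. The other items of $V'$ are *free*. Let $K$ be the number of class inhibitors.

To make the numbers of defectives and inhibitors exact, fix $\lfloor d/4\rfloor$ *padding defectives* and $r$ *padding items* outside $V$. Assign each padding item to a padding defective, with at most $\Delta$ items per defective. This is possible because $8r\le\Delta d$. For $0\le\kappa\le r$, let $G_\kappa$ be the graph in which, in addition to the associations above, the first $\kappa$ padding items inhibit their assigned defectives. All remaining items are normal.

Call the roles and bits *regular* if $K\le r/4$ and every leaf has at most $\Delta/4$ class inhibitors. In that case, at least $2k$ items are free.

A pool $Q$ *exposes* the pair $(w,u)$, where $w\in V'$ and $u$ is a leaf, if $w\in Q$ and $u$ is the only active defective in $Q$. We may run the design on $G_\kappa$ even if this graph has the wrong parameters, stopping it if necessary so that it uses at most $T$ tests.

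**Lemma 3.** Fix the random bits of the design. With probability at least $0.85$, the roles and bits are regular and, for every $\kappa$, the first $\tau$ stages of the run on $G_\kappa$ expose at most $\varphi kd_1$ distinct pairs, where
$$\varphi=2000\left(\frac{T\beta^{\tau-1}}{h^2}+\frac{\tau^2LT}{r\beta}\right).$$

*Proof.* We have $\mathbb EK\le\sum_{j<\tau}3k(d_1/a_j)p_j\le r/80$, so $\Pr\{K>r/4\}\le1/20$. If $\tau\ge2$, the expected number of class inhibitors of a leaf is at most $6kp_1\le\Delta/16$. By Lemma 1(a) with $L$ in place of $\ell$, this number is at most $\Delta/8+L\le\Delta/4$ for all leaves, except with probability $d2^{1-L}$. If $\tau=1$, there are no class inhibitors.

Fix $\kappa$. A genie will compute the run exactly, revealing bits as it needs them. A *block* of level $j$ is a set $\{w\}\times C$ with $w\in V'$ and $C$ a class at level $j$. To *open* this block is to mark its pairs as open and to reveal all bits $\xi(w,C')$ with $C'\subseteq C$. After processing stage $j$, the following will hold.

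1. The open pairs form a union of blocks of level $j$.
2. The revealed bits are exactly those of levels $1,\dots,j-1$, together with the bits $\xi(w,C)$ of the other levels for which $\{w\}\times C$ is open.
3. The roles and the revealed bits determine all outcomes so far, and every pair exposed so far is open.

Each decision to reveal a bit will depend only on the roles and on bits already revealed. The unrevealed bits therefore remain independent, with their original distributions.

A pool containing a blocker exposes nothing, and its outcome is determined by the roles and $\kappa$. The genie ignores such pools.

*Stage 1.* Reveal the roles. For each pool $Q$ without a blocker, each leaf $u\in Q$ and each $w\in Q\cap V'$, open the block of level 1 containing $(w,u)$. Properties 1–3 then hold.

The pools of this stage are fixed in advance. Let $s=|Q\cap V|$ and $\theta=h/(12k)\le 1/12$. The probability that a given item of $Q\cap V$ is a leaf and that $Q$ has no blocker is at most $\frac{d_1}{3k}e^{-\theta(s-1)}$. So the expected number of blocks opened for $Q$ is at most
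$$s^2\,\frac{d_1}{3k}\,e^{-\theta(s-1)}\le\frac{d_1}{3k\theta^2}=\frac{48kd_1}{h^2}.$$
Each block has $a_1$ pairs. By Markov's inequality, except with probability $1/20$, stage 1 opens at most
$$960\,\frac{T\beta^{\tau-1}}{h^2}\,kd_1\tag{9}$$
pairs. This event does not depend on $\kappa$.

*Stage $j$, for $2\le j\le\tau$.* The pools of this stage are determined by what has been revealed. For a pool $Q$ and a class $C$ at level $j-1$, let $Q_C$ be the set of $w\in Q\cap V'$ for which $\xi(w,C)$ is unrevealed. For all other $w\in Q\cap V'$, the block $\{w\}\times C$ is already open.

Now reveal the remaining bits of level $j-1$. Except with probability $Tde^{-L}$, every such $Q$ and $C$ satisfy
$$|Q_C|>L/p_{j-1}\ \Longrightarrow\ \xi(w,C)=1\text{ for some }w\in Q_C.\tag{10}$$

Next, process the pools without blockers one at a time. For a pool $Q$, pick a leaf $u\in Q$ that the revealed bits do not show to be inhibited in $Q$. *Inspect* $u$ by opening, for every $w\in Q\cap V'$, the block of level $j$ containing $(w,u)$. This determines whether $u$ is active. Repeat until an inspected leaf is active or no leaf can be picked.

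Properties 1 and 2 are maintained, and the outcome of $Q$ is now determined. If $u$ is the only active defective in $Q$, the processing of $Q$ ends with an inspection of $u$. Thus property 3 holds as well.

Assume (10), and consider an inspection of a leaf $u$ whose class at level $j-1$ is $C$. Since $u$ was not known to be inhibited, $|Q_C|\le L/p_{j-1}$. So the inspection opens at most $La_j/p_{j-1}$ new pairs. Only items of $Q_C$ can turn out to inhibit $u$, and only through bits of levels at least $j$. Given the past, this has probability at most
$$\frac{L}{p_{j-1}}\sum_{i=j}^{\tau-1}p_i\le\frac{L}{\beta-1}\le\frac12.$$

Each inspection therefore finds an active leaf with conditional probability at least $1/2$. At most $T$ inspections of this stage can do so, since each one that does ends the processing of a pool. The probability of more than $4T$ inspections is thus at most $\Pr\{\mathrm{Bin}(4T,1/2)\le T\}\le e^{-T/2}$. Outside these exceptional events, stage $j$ opens at most
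$$4T\,\frac{La_j}{p_{j-1}}=240\,\frac{\tau LT}{r\beta}\,kd\le1920\,\frac{\tau LT}{r\beta}\,kd_1\tag{11}$$
new pairs.

Adding (9) and (11) over the stages gives the stated bound. By (8), $\tau\le k$. The total failure probability, over all stages and all $\kappa$, is at most
$$\frac1{10}+d2^{1-L}+(r+1)\,\tau\left(Tde^{-L}+e^{-T/2}\right)\le0.15$$
for large $k$. ∎

**Lemma 4.** Let $(\tau,m)=(t,1)$, or let $t\ge2$ and $(\tau,m)=(t-1,\lceil80T/d\rceil+4)$. If $\tau,\beta,m$ are admissible, then $m\varphi>1/4$.

*Proof.* Suppose $m\varphi\le1/4$. Given regular roles and bits, put
$$\kappa=r-\lfloor\Delta/4\rfloor-K-m\ge0.$$
Independently choose a uniform leaf $u^*$ and a uniform set $S$ of $m$ free items. Form $G^*$ from $G_\kappa$ by letting the items of $S$ inhibit $u^*$. Then $G^*$ has exactly $d$ defectives and $r$ inhibitors, and each defective has at most $\Delta$ inhibitors. So $G^*$ is a valid instance, and distinct choices of $S$ give distinct inhibitor sets.

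Fix the random bits of the design, and condition on roles and bits satisfying Lemma 3. The outcome of a pool differs between $G_\kappa$ and $G^*$ iff, in $G_\kappa$, the pool exposes a pair in $S\times\{u^*\}$. The probability that the first $\tau$ stages expose such a pair is at most
$$m\,\frac{\varphi kd_1}{2kd_1}\le\frac18.$$
If they expose none, the two runs agree for $\tau$ stages.

Suppose first that $\tau=t$. When the runs agree, the output on $G^*$ equals the fixed output on $G_\kappa$. That output is correct for at most one of at least $2k$ choices of $S$. So the design succeeds with probability at most $1/8+1/(2k)<0.3$.

Suppose next that $\tau=t-1$. In the run on $G_\kappa$, let $T_u$ be the number of pools of stage $t$ whose only active defective is $u$. Since $\sum_uT_u\le T$, we have $T_{u^*}\le10T/d_1\le m-4$ except with probability $1/10$.

Fix such a $u^*$. Whenever the runs agree for $t-1$ stages, they use the same pools in stage $t$, and the outcomes can differ only on those $T_{u^*}$ pools. These runs on $G^*$ thus produce at most $2^{m-4}$ different outputs as $S$ varies. There are at least $\binom{2k}m\ge2^m$ choices of $S$. So the design succeeds with probability at most $1/8+1/10+1/16<0.3$.

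In both cases, $G^*$ is defined and misclassified with probability at least $0.85\cdot0.7>1/2$. Averaging over the random bits of the design contradicts its error guarantee. ∎

*Choice of parameters.* For either choice of $(\tau,m)$ in Lemma 4, take
$$\beta=\left\lceil16000\,t^2L\,\frac{mT}r\right\rceil\le\Lambda\,\frac{mT}{r},\qquad\Lambda=32000\,t^2L.$$
Then $\beta\ge2L+1$, and the second term of $\varphi$ contributes at most $1/8$ to $m\varphi$. By (8) and Lemma 4, at least one of the following holds:
$$\text{(a)}\ \ m>\lceil\Delta/2\rceil,\qquad\text{(b)}\ \ 8\beta^{\tau-1}>\frac{\Delta d}{r},\qquad\text{(c)}\ \ \Lambda\,mT\beta^{\tau-1}>h^2.$$

First take $(\tau,m)=(t,1)$, so that (a) is impossible. If $t=1$, then (b) is impossible too, and the first term of $\varphi$ must exceed $1/8$. This gives $T>h^2/16000$. If $t\ge2$, then (b) gives $(8\Lambda T)^{t-1}>\Delta d\,r^{t-2}$, and (c) gives $(\Lambda T)^t>h^2r^{t-1}$. Hence $T=\Omega(A_t/\Lambda)$.

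Now take $\tau=t-1$. Then $m\le85T/d$ and $\beta\le85\Lambda T^2/(rd)$.

- If (a) holds, then $T\ge\Delta d/170\ge B_t/170$.
- If (b) holds, then $t\ge3$ and $(680\Lambda T^2)^{t-2}>\Delta d^{t-1}r^{t-3}$.
- If (c) holds, then $(85\Lambda T^2)^{t-1}>d^{t+1}r^{t-2}$, because $h\ge d$.

In every case, $T=\Omega(B_t/\sqrt\Lambda)$. Together with $T\ge k$ and the bound for $A_t$, this proves the theorem. ∎

**Corollary 1.** In the IDG-NSI model, let $d=n^{\Omega(1)}$, $r=\Theta(d^\sigma)$ for a fixed $\sigma>0$, and $n\ge4k$. Consider classification with $k(\log n)^{O(1)}$ tests.

1. If $\sigma<1$, the least sufficient number of stages is exactly $2+\left\lceil\frac1{1-\sigma}\right\rceil$.
2. If $\sigma\ge1$, then $\Theta(\log n/\log\log n)$ stages are necessary and sufficient.

*Proof.* Let $\sigma<1$. Two stages do not suffice, since $\Phi_2/d$ grows as a positive power of $d$. For fixed $t\ge3$, the last term of (7) is $O(d)$ iff $(1-\sigma)(t-2)\ge1$. In that case the middle term is also $O(d)$. Otherwise the last term exceeds $d$ by a polynomial factor.

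If $\sigma\ge1$, then (6) gives $\Phi_t/k=\Theta(n^{\Theta(1/t)})$. Both claims now follow from Theorems 1 and 2. ∎

## V. Conclusion

We determined, up to polylogarithmic factors, how many tests are needed to find the defectives and inhibitors of an IDG in $t\ge2$ stages, with or without side information. Dropping the associations from the goal can save a polynomial factor already in two stages. It also changes the value of adaptivity. Two stages are nearly optimal for learning the graph [1], whereas for classification with $r=d=n^{\Omega(1)}$ no constant number of stages is.

The following questions remain open.

1. What are the exact logarithmic factors, particularly when $r$ and $d$ are polylogarithmic in $n$?
2. What is the tradeoff when several associated inhibitors must be present to block a defective?
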